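\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\title{A short proof of the joint CLT\\ for several random sesquilinear forms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the joint central limit theorem of Wang, Su and Yao for random sesquilinear forms. Once the diagonal products are treated as additional coordinates, the forms are affine in each observation. The theorem then follows from the second-order expansion of a characteristic function and one Gaussian integral, with no graph counting, martingales or truncation. The published statement omits a condition on the norms of the matrices and is false without one. We work under the condition that is necessary and sufficient for the conclusion to hold for all admissible distributions.
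\end{abstract}

\section{Introduction}

This paper gives an elementary proof that several groups of random sesquilinear forms are jointly asymptotically Gaussian. Fix $K\ge1$, and let $(x_u,y_u)$, $u\ge1$, be i.i.d.\ centered random vectors in $\C^K\times\C^K$ with finite fourth moment. Denote their coordinates by $x_{lu}$ and $y_{lu}$, and put
\[
X(l)=(x_{l1},\dots,x_{ln})^T,\qquad Y(l)=(y_{l1},\dots,y_{ln})^T,\qquad \rho(l)=\E[\bar x_{l1}y_{l1}].
\]
Given $n\times n$ Hermitian matrices $A_n=[a_{uv}]$ and $B_n=[b_{uv}]$, set
\[
U(l)=\frac{X(l)^*A_nY(l)-\rho(l)\tr A_n}{\sqrt n},\qquad
V(l)=\frac{X(l)^*B_nY(l)-\rho(l)\tr B_n}{\sqrt n}.
\]
The object of study is the vector
\[
Z_n=\big(U(1),\dots,U(K),V(1),\dots,V(K)\big)^T\in\C^{2K}.
\]

With one matrix, $K=1$ and $y_u=x_u$, this is the classical problem of a random quadratic form. Sevast'yanov \cite{Sev} studied Gaussian entries, and Whittle \cite{Whi} and de Jong \cite{dJ} studied general independent entries. Bai and Yao \cite{BY} introduced the sesquilinear version as a tool for spiked population models. Shi \cite{Shi} and Wang, Su and Yao \cite{WSY} extended it to several matrices. These last three papers use the method of moments, and \cite{WSY} relies on the graph estimates of \cite{BY}.

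The usual alternative is a martingale argument; see Bhansali, Giraitis and Kokoszka \cite{BGK}, the appendix by Baik and Silverstein in \cite{CDF}, and the version for real bilinear forms in Johnstone and Yang \cite{JY}. There one verifies a Lindeberg condition, proves a law of large numbers for the conditional variances, and then quotes the martingale central limit theorem. The conditional variances are themselves random quadratic forms, built from triangular parts of the matrices. Stein's method also applies and gives rates of convergence \cite{DE,DP}.

Our proof needs neither the graph estimates nor any of the three martingale steps. We regard the centered products $\bar x_{lu}y_{lu}-\rho(l)$ as extra coordinates of the $u$-th observation. The forms are then affine in each observation. Hence the cost of making one observation Gaussian is at most the mean difference of two \emph{fixed} characteristic functions, evaluated at the slope. The extra coordinates have only two moments, so a third-order Taylor remainder would call for truncation. But they never appear in a slope, and the elementary fact that the two characteristic functions agree to second order is enough. In the Gaussian case the characteristic function is explicit. The only limit theorem we quote is L\'evy's continuity theorem.

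The ideas behind this argument are classical. Replacing variables one at a time is Lindeberg's method \cite{Lin}. It was developed for polynomials by Rotar' \cite{Rot73,Rot79}, whose work is the closest antecedent of ours; see also \cite{GT,NPR,WX}. Treating nonlinear functions of an observation as new variables is familiar from \cite{MOO,BC}, and diagonalization is the standard way to handle Gaussian forms \cite{Sev}. A replacement argument with characteristic functions, for linear--bilinear sums in two independent families, appears in \cite[Lemma S14]{TLSD}. Our contribution is to arrange these ideas so that the whole theorem, including the diagonal terms and the dependence between $x_u$ and $y_u$, follows from a few direct computations.

Theorem 2.1 of \cite{WSY} is false as printed, and our statement makes two corrections. First, we add the hypothesis $\|A_n\|+\|B_n\|=o(\sqrt n)$, where $\|\cdot\|$ is the operator norm. This is a condition of the type used in \cite{BGK}, and it is weaker than the boundedness assumed in \cite{JY}. Second, we restore a transpose in the definition of the constants $\tau_j$, as the proof in \cite{WSY} itself requires. Section~\ref{main} contains the theorem and its complete proof. Section~\ref{compl} shows that both corrections are forced and that the moment assumption can be weakened. The two propositions stated there are proved in Section~\ref{proofs}.

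\section{Main result: central limit theorem for random sesquilinear forms}\label{main}

We write $|\cdot|$ for the Euclidean norm and $\circ$ for the entrywise product of matrices. Define three symmetric $K\times K$ matrices, called $A_1,A_2,A_3$ in \cite{WSY}, by
\begin{align*}
\Gamma_1(l,l')&=\E[\bar x_{l1}y_{l1}\bar x_{l'1}y_{l'1}]-\rho(l)\rho(l'),\\
\Gamma_2(l,l')&=\E[\bar x_{l1}\bar x_{l'1}]\,\E[y_{l1}y_{l'1}],\\
\Gamma_3(l,l')&=\E[\bar x_{l1}y_{l'1}]\,\E[\bar x_{l'1}y_{l1}].
\end{align*}

\begin{theorem}\label{thm}
Suppose that
\begin{equation}\label{norm}
\|A_n\|+\|B_n\|=o(\sqrt n),
\end{equation}
and that the following finite limits exist:
\begin{equation}\label{limits}
\begin{aligned}
w_1&=\lim\tfrac1n\tr[A_n\circ A_n], & w_2&=\lim\tfrac1n\tr[B_n\circ B_n], & w_3&=\lim\tfrac1n\tr[A_n\circ B_n],\\
\theta_1&=\lim\tfrac1n\tr[A_nA_n^*], & \theta_2&=\lim\tfrac1n\tr[B_nB_n^*], & \theta_3&=\lim\tfrac1n\tr[A_nB_n^*],\\
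\tau_1&=\lim\tfrac1n\tr[A_nA_n^T], & \tau_2&=\lim\tfrac1n\tr[B_nB_n^T], & \tau_3&=\lim\tfrac1n\tr[A_nB_n^T].
\end{aligned}
\end{equation}
Then $Z_n$ converges weakly to a centered vector $W$ whose real and imaginary parts are jointly Gaussian. Its Laplace transform is
\begin{equation}\label{laplace}
\E\exp(q^TW)=\exp\big(\tfrac12\,q^TDq\big),\qquad q\in\C^{2K},
\end{equation}
where
\[
D=\begin{pmatrix}D_1&D_3\\ D_3&D_2\end{pmatrix},\qquad
D_j=w_j\Gamma_1+(\tau_j-w_j)\Gamma_2+(\theta_j-w_j)\Gamma_3 .
\]
\end{theorem}

\begin{proof}
\emph{Step 1: the covariance.} Put $t_{lu}=\bar x_{lu}y_{lu}-\rho(l)$, so that
\begin{equation}\label{expand}
\sqrt n\,U(l)=\sum_u a_{uu}t_{lu}+\sum_{u\ne v}a_{uv}\bar x_{lu}y_{lv},
\end{equation}
and likewise for $V(l)$. A product of two such terms has mean zero unless both involve the same set of observations. Hence
\[
\E[U(l)V(l')]=\frac1n\Big(\Gamma_1\sum_u a_{uu}b_{uu}+\Gamma_2\sum_{u\ne v}a_{uv}b_{uv}+\Gamma_3\sum_{u\ne v}a_{uv}b_{vu}\Big)(l,l')\longrightarrow D_3(l,l').
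\]
The other blocks are obtained in the same way, so $\E Z_nZ_n^T\to D$. Since the matrices are Hermitian, conjugating a form only interchanges $X(l)$ and $Y(l)$. The same computation therefore shows that $\E Z_nZ_n^*$ converges.

Thus the covariance of $Z_n$, viewed as a real vector, has a limit. Let $W$ be centered Gaussian with this covariance. Then $\E WW^T=D$, which gives \eqref{laplace}. By L\'evy's continuity theorem, it remains to prove for fixed $c,d\in\C^K$ that
\begin{equation}\label{goal}
\E e^{i\eta_n}-\exp\big(-\tfrac12\E\eta_n^2\big)\to0,
\qquad\text{where}\quad \eta_n=\re\sum_l\big[c_lU(l)+d_lV(l)\big].
\end{equation}

\medskip\noindent
\emph{Step 2: passing to Gaussian vectors.} Set
\[
M_l=[m^l_{uv}]=\frac{c_lA_n+d_lB_n}{\sqrt n},\qquad
\kappa_n=\max_l\|M_l\|,\qquad
s_u=\sum_{l,v}\big(|m^l_{uv}|^2+|m^l_{vu}|^2\big).
\]
By \eqref{norm} and the finiteness of $\theta_1$ and $\theta_2$,
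\begin{equation}\label{small}
\max_u s_u\le 2K\kappa_n^2\to0,\qquad \sum_u s_u=O(1).
\end{equation}
The vectors $z_u=(x_u,y_u,t_u)\in\C^{3K}=\R^{6K}$ are i.i.d., centered and square integrable. Let $\Sigma$ be their covariance matrix. By \eqref{expand}, $\eta_n$ equals
\begin{equation}\label{poly}
P(z)=\re\sum_l\Big(\sum_u m^l_{uu}t_{lu}+\sum_{u\ne v}m^l_{uv}\bar x_{lu}y_{lv}\Big).
\end{equation}
We now view $P$ as a polynomial on $(\R^{6K})^n$, forgetting how $t_u$ was made from $x_u$ and $y_u$. It is \emph{affine in each argument} $z_u$. Let $g_u=\Sigma^{1/2}N_u$, where $N=(N_1,\dots,N_n)$ is a standard Gaussian vector in $\R^{6Kn}$, independent of $z$.

The characteristic functions of $z_1$ and $g_1$ are both $1-\frac12h\cdot\Sigma h+o(|h|^2)$ as $h\to0$, and both are bounded by $1$. So for every $\varepsilon>0$ there is $C_\varepsilon$ such that
\begin{equation}\label{delta}
\delta(h):=\big|\E e^{ih\cdot z_1}-\E e^{ih\cdot g_1}\big|\le\varepsilon|h|^2+C_\varepsilon|h|^4
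\qquad\text{for all } h\in\R^{6K}.
\end{equation}
For $\zeta\in\R^{6K}$, write
\[
P(g_1,\dots,g_{u-1},\zeta,z_{u+1},\dots,z_n)=R_u+h_u\cdot\zeta .
\]
The pair $(R_u,h_u)$ is independent of $(z_u,g_u)$. Conditioning on it shows that changing $\zeta$ from $z_u$ to $g_u$ changes $\E e^{iP}$ by at most $\E\delta(h_u)$.

Up to sign, the coordinates of the slope $h_u$ are the real and imaginary parts of
\begin{equation}\label{slope}
m^l_{uu},\qquad \sum_{v\ne u}m^l_{uv}\,y'_{lv},\qquad \sum_{v\ne u}m^l_{vu}\,\bar x'_{lv}\qquad(1\le l\le K),
\end{equation}
where $x'_v,y'_v$ are the $x$- and $y$-parts of $g_v$ for $v<u$, and of $z_v$ for $v>u$. No $t$-coordinate occurs, so these are sums of independent centered variables with bounded fourth moments. In the fourth absolute moment of such a sum, only indices that coincide in pairs contribute. Therefore $\E|h_u|^4\le Cs_u^2$, and so $\E|h_u|^2\le Cs_u$, with $C$ independent of $u$ and $n$. Summing over $u$,
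\begin{equation}\label{swap}
\big|\E e^{iP(z)}-\E e^{iP(g)}\big|\le\sum_u\E\delta(h_u)\le C\big(\varepsilon+C_\varepsilon\max_u s_u\big)\sum_u s_u .
\end{equation}
By \eqref{small}, and since $\varepsilon$ is arbitrary, the left side tends to $0$.

\medskip\noindent
\emph{Step 3: the Gaussian integral.} Both $P$ and $P^2$ have degree at most two in each argument. Hence $\E P(g)=\E\eta_n=0$ and $\E P(g)^2=\E\eta_n^2$. Write $P(g)=\beta\cdot N+N\cdot\Lambda N$ with $\Lambda$ real symmetric. Then $\tr\Lambda=\E P(g)=0$.

Deleting the diagonal of a matrix at most doubles its norm. So \eqref{poly} gives, for every value of $N$,
\[
|N\cdot\Lambda N|\le\kappa_n\sum_u|g_u|^2\le\kappa_n\|\Sigma\|\,|N|^2 .
\]
Thus the eigenvalues $\lambda_j$ of $\Lambda$ satisfy $|\lambda_j|\le\kappa_n\|\Sigma\|\to0$. In an orthonormal eigenbasis of $\Lambda$,
\[
P(g)=\sum_j\big[\beta_jG_j+\lambda_j(G_j^2-1)\big],\qquad \E\eta_n^2=\sum_j(\beta_j^2+2\lambda_j^2),
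\]
where the $G_j$ are independent standard normal variables. Completing the square,
\begin{align*}
\E e^{i[\beta_jG_j+\lambda_j(G_j^2-1)]}
&=\exp\Big(-i\lambda_j-\tfrac12\log(1-2i\lambda_j)-\frac{\beta_j^2}{2(1-2i\lambda_j)}\Big)\\
&=\exp\Big(-\tfrac12(\beta_j^2+2\lambda_j^2)\big(1+O(\kappa_n)\big)\Big),
\end{align*}
uniformly in $j$. Multiply over $j$. Since $\E\eta_n^2$ is bounded by Step 1, we get $\E e^{iP(g)}=\exp(-\frac12\E\eta_n^2)+o(1)$. Together with \eqref{swap}, this proves \eqref{goal}.
\end{proof}

\begin{corollary}
If in Theorem~\ref{thm} the vectors $x_u,y_u$ and the matrices $A_n,B_n$ are real, then $\tau_j=\theta_j$ and $Z_n$ converges weakly to $\mathcal N(0,D)$ on $\R^{2K}$.
\end{corollary}

The number of matrices plays no role in the argument, so we also obtain the general form of the theorem in \cite{WSY}.

\begin{theorem}\label{thmk}
Fix $k\ge1$. Let $A^{(1)}_n,\dots,A^{(k)}_n$ be $n\times n$ Hermitian matrices of norm $o(\sqrt n)$. Suppose that for all $r,r'\le k$ the quantities
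\[
\tfrac1n\tr\big[A^{(r)}_n\circ A^{(r')}_n\big],\qquad
\tfrac1n\tr\big[A^{(r)}_nA^{(r')*}_n\big],\qquad
\tfrac1n\tr\big[A^{(r)}_n(A^{(r')}_n)^T\big]
\]
have finite limits $w_{rr'}$, $\theta_{rr'}$, $\tau_{rr'}$. Then the $kK$ variables
\[
n^{-1/2}\big[X(l)^*A_n^{(r)}Y(l)-\rho(l)\tr A_n^{(r)}\big]
\]
converge jointly to a centered vector $W$ with jointly Gaussian real and imaginary parts. Formula \eqref{laplace} holds for $q\in\C^{kK}$, where the $(r,r')$ block of $D$ is
\[
w_{rr'}\Gamma_1+(\tau_{rr'}-w_{rr'})\Gamma_2+(\theta_{rr'}-w_{rr'})\Gamma_3 .
\]
\end{theorem}

\begin{proof}
Apply Step 1 to each pair of matrices. In Steps 2 and 3 take $M_l=n^{-1/2}\sum_r c_{rl}A_n^{(r)}$, with arbitrary fixed $c_{rl}\in\C$.
\end{proof}

\begin{remark}
In spiked population models the matrices are random and independent of the vectors $(x_u,y_u)$. The theorems remain valid in that setting if \eqref{norm} and \eqref{limits} hold in probability, with nonrandom limits. Indeed, every subsequence has a further subsequence along which they hold almost surely. Along it, argue conditionally on the matrices and apply dominated convergence to the characteristic functions.
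\end{remark}

\section{Two complements on the assumptions}\label{compl}

Nothing in this section is used in the proofs above.

\subsection{The conditions on the matrices}

Take $K=1$, $B_n=A_n$, and let $x_u=y_u$ be real standard normal. Two examples explain our corrections to the statement in \cite{WSY}.

First, let every entry of $A_n$ be $n^{-1/2}$. All the limits \eqref{limits} exist, with $w_j=0$ and $\theta_j=\tau_j=1$. Yet $U(1)=(n^{-1/2}\sum_u x_{1u})^2-1$ has the law of $\chi_1^2-1$ for every $n$. So these limits alone do not imply a Gaussian limit.

Second, \cite{WSY} prints $\tr[A_n^2]$ in the definition of $\tau_1$, and similarly for $\tau_2,\tau_3$. The sum that occurs in its proof is $\sum a_{uv}^2=\tr[A_nA_n^T]$, in agreement with \cite{BY}. The two definitions coincide for real matrices but not in general. Let $A_n$ be block diagonal with blocks $\left(\begin{smallmatrix}0&i\\-i&0\end{smallmatrix}\right)$, padded with a zero when $n$ is odd. Then $U(1)=0$ identically. The printed definition predicts variance $2$, whereas \eqref{limits} gives $\theta_1+\tau_1=1-1=0$.

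The next proposition shows that no weaker condition on the matrices can replace \eqref{norm}.

\begin{proposition}\label{sharp}
Suppose that the limits \eqref{limits} exist. The conclusion of Theorem~\ref{thm} holds for every centered law of $(x_1,y_1)$ with finite fourth moment if and only if \eqref{norm} holds.
\end{proposition}

\subsection{The moment condition}

The same method works under just the integrability that makes the covariance well defined.

\begin{proposition}\label{second}
Theorems~\ref{thm} and~\ref{thmk} remain true if the fourth moment assumption is replaced by the square integrability of $x_{l1}$, $y_{l1}$ and $\bar x_{l1}y_{l1}$ for every $l$.
\end{proposition}

\section{Proof of Propositions \ref{sharp} and \ref{second}}\label{proofs}

\subsection{Proof of Proposition \ref{sharp}}

Sufficiency is Theorem~\ref{thm}. For necessity, let all coordinates of $x_u$ and $y_u$ equal one standard complex Gaussian variable. Then $\Gamma_1(1,1)=\Gamma_3(1,1)=1$ and $\Gamma_2(1,1)=0$. The conclusion of the theorem says that the real variable $U(1)$ converges to $\mathcal N(0,\theta_1)$.

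Let $\mu_j$ be the eigenvalues of $A_n/\sqrt n$. By unitary invariance, $U(1)$ has the law of $\sum_j\mu_j(E_j-1)$, where the $E_j$ are independent standard exponential variables. Hence
\[
\sum_j\log(1+\mu_j^2)=-\log\big|\E e^{iU(1)}\big|^2\to\theta_1 .
\]
Also $\sum_j\mu_j^2\to\theta_1$, so $\sum_j[\mu_j^2-\log(1+\mu_j^2)]\to0$. The function $s-\log(1+s)$ vanishes at $0$ and is strictly increasing on $[0,\infty)$. Therefore $\max_j|\mu_j|\to0$. The same argument applies to $B_n$. \qed

\subsection{Proof of Proposition \ref{second}}

Beyond the square integrability of $z_1$, fourth moments were used only to show that $\sum_u\E\delta(h_u)\to0$. Given $\varepsilon>0$, there is $a>0$ such that
\[
\delta(h)\le\varepsilon|h|^2+2\cdot\mathbf 1_{\{|h|>a\}}\qquad\text{for all }h.
\]
The bound $\E|h_u|^2\le Cs_u$ follows from \eqref{slope} by orthogonality. By \eqref{small}, it suffices to show that $\PP(|L|>b)=o(s_u)$, uniformly in $u$, for each coordinate $L$ of $h_u$ and each fixed $b>0$.

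The deterministic coordinates are at most $\sqrt{s_u}$ in absolute value, so this probability vanishes for large $n$. Any other coordinate has the form $L=\sum_{v\ne u}\alpha_v\cdot z'_v$, where $z'_v$ is $z_v$ or $g_v$ and $\sum_v|\alpha_v|^2\le s_u$. Put $L'=\sum_{v\ne u}\alpha_v\cdot g_v$. Then $\E L^2=\E L'^2$, and comparing the characteristic functions factor by factor gives
\[
|\E\cos L-\E\cos L'|\le\sum_v\delta(\alpha_v)=o(s_u).
\]
The function $f(s)=\cos s-1+s^2/2$ is even, is strictly increasing on $[0,\infty)$, and satisfies $0\le f(s)\le s^4/24$. Since $L'$ is Gaussian with variance $O(s_u)$,
\[
f(b)\,\PP(|L|>b)\le\E f(L)\le\E f(L')+o(s_u)=O(s_u^2)+o(s_u)=o(s_u).
\]
All these estimates are uniform in $u$, because $\max_u s_u\to0$. \qed

\end{document}
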